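\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate,tikz,cite}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Xs}{\mathcal{X}^\star}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\mx}{\bar{\bx}}
\newcommand{\xs}{\bx^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\Nr}[1]{\|#1\|_{\br}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\br}}
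\newcommand{\Et}[1]{\mathbb{E}\left[#1\,\middle|\,\F_t\right]}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Limit Sets of Two-Time-Scale Distributed Optimization\\ with Non-Square-Summable Power-Law Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-time-scale decentralized subgradient descent with mixing step-size of order $t^{-\mu}$ and gradient step-size of order $t^{-\nu}$, where $0<\mu\le 1/2$ and $\mu<\nu<2\mu$. In this region the injected communication noise has infinite total variance. The method is known to converge there in $L_2$ for smooth strongly convex losses, and to fail for the zero loss. We consider convex Lipschitz losses, non-degenerate sub-Gaussian noise, and $B$-connected networks with a common stationary vector, and find a sharp transition at $\nu=3\mu/2$. On and above this line, for every problem with a compact optimal set, almost surely every minimizer is a limit point of every agent. Below the line, any nonempty compact connected subset of any compact convex set $K$ with empty interior is the almost sure limit set for some problem with optimal set $K$. In particular, the agents can converge to one of many minimizers although the noise is not square-summable. The best convergence exponent among problems with more than one minimizer is then $\min\{\nu-\mu,3\mu-2\nu\}$, attained up to a polylogarithmic factor. If the gradients are also Lipschitz, the line becomes $\nu=4\mu/3$ and the exponent becomes $\min\{\nu-\mu,4\mu-3\nu\}$.
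\end{abstract}

\section{Introduction}

Consensus-based methods let a network of agents minimize a sum of private convex losses by alternating local subgradient steps with averaging~\cite{NO}. When the links are noisy or the messages are quantized, each round of averaging adds an error. A standard remedy is to give the incoming information a diminishing weight $\beta(t)$, next to the gradient step-size $\alpha(t)$~\cite{SN,DMR,RTM}.

Reisizadeh, Gokhale, Touri, and Mohajer~\cite{RGTM} proved that this two-time-scale method converges almost surely to a minimizer for convex Lipschitz losses over time-varying networks. For $\alpha(t)=\alpha_0t^{-\nu}$ and $\beta(t)=\beta_0t^{-\mu}$, their conditions are $\mu>1/2$ and $(1+\mu)/2<\nu\le1$. The same region appears in~\cite{SN} for i.i.d.\ networks. For smooth strongly convex losses, convergence in $L_2$ holds in a larger region~\cite{RTM}, which contains
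\[
\cR_3:=\{(\mu,\nu):\ 0<\mu\le 1/2,\ \mu<\nu<2\mu\}.
\]
It is shown in~\cite{RGTM} that convergence fails in $\cR_3$ when all losses are zero, and a simulation with absolute-value losses displays a random walk. That work proposes to study the discrepancy between the convex and the strongly convex regions.

The zero loss rules out a theorem for all convex problems, but it does not tell us which problems fail. A natural guess is that uniqueness of the minimizer decides. The objective is flat along the optimal set and $\sum_t\beta^2(t)=\infty$, so nothing seems to resist the noise in those directions.

In this paper, we show that, for non-degenerate sub-Gaussian noise, the guess is correct in $\cR_3$ exactly when $\nu\ge3\mu/2$. There we prove a lower bound for each individual problem: if the optimal set is compact, every agent keeps returning to every part of it. For $\nu<3\mu/2$, we construct losses with a prescribed lower-dimensional compact optimal set for which the agents converge to a prescribed minimizer, or have a prescribed continuum of limit points. One choice of losses works for all admissible networks, noise sequences, initial states, and exponents below the line. We also prove that no problem with several minimizers has a better convergence exponent than this construction. For losses with Lipschitz gradients, the corresponding results hold with the line $\nu=4\mu/3$.

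The force that resists the noise comes from the failure of consensus. Conflicting losses hold the agents at a distance of order $\eps=\alpha/\beta$ from one another, so subgradients are evaluated slightly outside the optimal set. This can produce a drift along that set of nearly $\alpha\eps$ per iteration, or $\alpha\eps^2$ for smooth losses. The two lines arise from comparing these drifts with the variance $\beta^2$.

That disagreement acts as an implicit regularizer is a known idea. Zhu et al.~\cite{Zhu} derive it from a one-step expansion of decentralized SGD, and Wang and Johansson~\cite{WJ} use it to favor flat minima. Selection of a minimizer by a slowly vanishing explicit regularizer is classical~\cite{AC}. Our question is whether the implicit effect can overcome noise of infinite total variance. Annealing algorithms, centralized~\cite{GM} or distributed~\cite{SSP}, also inject such noise, and converge in law to a measure on the minimizers under logarithmic cooling. In stochastic approximation, Bena\"im~\cite{Ben} identifies the possible limit sets with connected chain-recurrent sets when the perturbations may be chosen freely. Here only the losses are chosen. Our non-degeneracy assumption is of the kind used by Pemantle~\cite{Pem} to exclude convergence to unstable points, and our losses are built scale by scale, as are the convex counterexamples of Bolte and Pauwels~\cite{BP}. To our knowledge, the thresholds and the optimal exponents below are new.

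Section~\ref{sec:form} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} collects four lemmas, which are proved in the Appendix. Sections~\ref{sec:pf1}--\ref{sec:pf3} prove the three theorems, and Section~\ref{sec:concl} lists the remaining questions.

{\bf Notation}. We write $[n]=\{1,\dots,n\}$. Points of $\R^d$ are row vectors, $\ones\in\R^n$ is the all-one column, and $U_i$ is the $i$-th row of $U\in\R^{n\times d}$. For a positive stochastic vector $\br$, let $\ip{U}{U'}=\sum_ir_i\langle U_i,U_i'\rangle$, with norm $\Nr{\cdot}$, and let $r_{\min}=\min_ir_i$. The \emph{limit set} of a sequence is the set of its subsequential limits. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$ along a sample path. Their constants may depend on the path, but not on any time index. Constants named $c,c_j,C,C_j$ are positive and deterministic, and $\asymp$ denotes equality up to such factors.

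\section{Problem Formulation}\label{sec:form}
We use the model of~\cite{RGTM}, with a more specific assumption on the noise.

\subsection{Problem Statement}
A network of $n\ge2$ agents minimizes $f=\sum_ir_if_i$ over $\R^d$, where $\br>0$ is a stochastic vector. From a deterministic initial state, agent $i$ runs
\begin{equation}\label{eq:dyn}
\bx_i(t+1)=(1-\beta(t))\bx_i(t)+\beta(t)\Big(\sum_{j=1}^nW_{ij}(t)\bx_j(t)+\be_i(t)\Big)-\alpha(t)\bg_i(t),
\end{equation}
where $\bg_i(t)\in\partial f_i(\bx_i(t))$. Stacking these rows into matrices $X(t)$, $E(t)$, and $G(t)$ gives
\[
X(t+1)=A(t)X(t)+U(t),\quad A(t):=I+\beta(t)(W(t)-I),\quad U(t):=\beta(t)E(t)-\alpha(t)G(t).
\]
We fix a filtration $\{\F_t\}$ for which $X(t)$ and $G(t)$ are $\F_t$-measurable and $E(t)$ is $\F_{t+1}$-measurable. The choice of subgradients is otherwise arbitrary. The averages are $\mx=\br^TX$, $\bar\be=\br^TE$, and $\bar\bg=\br^TG$. We also set
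\[
D(t):=X(t)-\ones\mx(t),\qquad \delta(t):=\Nr{D(t)},\qquad \eps(t):=\frac{\alpha(t)}{\beta(t)},\qquad \ell(t):=\beta(t)\sqrt{\log t}.
\]

\subsection{Assumptions}
\begin{asm}[Noise]\label{asm:noise}
There are $\gamma,\sigma>0$ such that, for all $t$,
\begin{enumerate}[(a)]
\item $\Et{E(t)}=0$ and $\Et{\exp(\Nr{E(t)}^2/\gamma)}\le2$;
\item $\Et{\langle\bar\be(t),\bx\rangle^2}\ge\sigma^2\|\bx\|^2$ for all $\bx\in\R^d$.
\end{enumerate}
\end{asm}
Part (a) implies $\Et{\Nr{E(t)}^2}\le\gamma$. Both parts hold for the i.i.d.\ Gaussian noise simulated in~\cite{RGTM}.

\begin{asm}[Connectivity]\label{asm:graph}
The matrices $W(t)$ are deterministic and non-negative, with $W(t)\ones=\ones$ and $\br^TW(t)=\br^T$. Their positive entries are at least some $\eta>0$. For some $B\ge1$, the union of the graphs of any $B$ consecutive matrices is strongly connected.
\end{asm}

\begin{asm}[Losses]\label{asm:f}
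Each $f_i:\R^d\to\R$ is convex and $L$-Lipschitz, and $\Xs:=\arg\min f$ is nonempty.
\end{asm}
Losses satisfying Assumption~\ref{asm:f} are said to be of \emph{order $1$}. They are also of \emph{order $2$} if they are differentiable with Lipschitz gradients.

\begin{asm}[Step-sizes]\label{asm:step}
$\alpha(t)=\alpha_0t^{-\nu}$ and $\beta(t)=\beta_0t^{-\mu}$, where $\alpha_0>0$, $0<\beta_0\le1$, and $(\mu,\nu)\in\cR_3$.
\end{asm}
We will often use the following consequences of Assumption~\ref{asm:step}:
\begin{equation}\label{eq:steps}
\eps(t)\log t\to0,\qquad \ell^2(t)=o(\alpha(t)),\qquad t\alpha(t)\to\infty,\qquad t\beta^2(t)\ge\beta_0^2 .
\end{equation}
Moreover, each of $\alpha$, $\beta$, and $\eps$ is decreasing and changes by a factor of at most $2$ on $[t/2,t]$.

\section{Main Results}\label{sec:main}
For $q\in\{1,2\}$, define
\begin{equation}\label{eq:exp}
\nu_q:=\frac{q+2}{q+1}\,\mu,\qquad a_q:=(q+2)\mu-(q+1)\nu,\qquad \rho_q:=\min\{\nu-\mu,\,a_q\}.
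\end{equation}
Thus $\nu_1=3\mu/2$ and $\nu_2=4\mu/3$. We have $a_q<\mu$, and $a_q>0$ exactly when $\nu<\nu_q$. The exponent $a_q$ measures drift against variance:
\begin{equation}\label{eq:ratio}
\alpha(t)\eps^q(t)/\beta^2(t)=\eps^{q+1}(t)/\beta(t)\asymp t^{a_q}.
\end{equation}
The first result gives conditions under which the agents explore the whole optimal set.

\begin{theorem}\label{thm:visit}
Let Assumptions~\ref{asm:noise}--\ref{asm:step} hold, and let $\Xs$ be compact. Suppose that at least one of the following is true:
\begin{enumerate}[(a)]
\item the losses are of order $q\in\{1,2\}$ and $\nu\ge\nu_q$;
\item $\Xs$ has nonempty interior in $\R^d$;
\item $f_1,\dots,f_n$ have a common minimizer.
\end{enumerate}
Then, almost surely, the limit set of every agent equals $\Xs$, and
\begin{equation}\label{eq:density}
\liminf_{T\to\infty}\frac{\sum_{t\le T}\beta^2(t)\,\ind{\bx_i(t)\in\mathcal U}}{\sum_{t\le T}\beta^2(t)}>0
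\end{equation}
for every $i\in[n]$ and every open set $\mathcal U$ that meets $\Xs$. If $\Xs$ has more than one point, then no agent converges, even in probability.
\end{theorem}

The second result shows that these conditions are sharp.

\begin{theorem}\label{thm:example}
Let $d\ge2$ and $q\in\{1,2\}$. Let $K\subset\R^d$ be compact and convex with empty interior, and let $\Gamma\subseteq K$ be nonempty, compact, and connected. There are losses of order $q$ with $\Xs=K$, depending only on $K,\Gamma,q$, and $\br$, with the following property. Whenever Assumptions~\ref{asm:noise}(a), \ref{asm:graph}, and~\ref{asm:step} hold and $\nu<\nu_q$, the limit set of every agent equals $\Gamma$ almost surely, from every initial state. If $\Gamma=\{\bz\}$, then
\[
\max_{i\in[n]}\|\bx_i(t)-\bz\|=O\big(t^{-\rho_q}\log^4t\big)\qquad\text{almost surely.}
\]
\end{theorem}

The third result shows that no other problem with several minimizers has a better exponent. It does not need compactness.

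\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{asm:noise}--\ref{asm:step} hold, let the losses be of order $q\in\{1,2\}$, and suppose that $\Xs$ has more than one point. Then, almost surely,
\[
\limsup_{t\to\infty}\ t^{\max\{\rho_q,0\}}\max_{i\in[n]}\|\bx_i(t)-\tilde\bx\|>0\qquad\text{for all }\tilde\bx\in\R^d.
\]
\end{theorem}

The first two theorems immediately give the following characterization, illustrated in Figure~\ref{fig:region}.

\begin{cor}
Let Assumptions~\ref{asm:noise}, \ref{asm:graph}, and~\ref{asm:step} hold, let $q\in\{1,2\}$, and let $K\subset\R^d$ be a compact convex set with more than one point. There are losses of order $q$ with optimal set $K$ for which the dynamics~\eqref{eq:dyn} converges almost surely if and only if $K$ has empty interior and $\nu<\nu_q$.
\end{cor}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=5]
\fill[blue!15] (0,0)--(.5,.75)--(.5,1)--cycle;
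\fill[orange!30] (0,0)--(.5,.6667)--(.5,.75)--cycle;
\fill[orange!70] (0,0)--(.5,.5)--(.5,.6667)--cycle;
\draw (0,0)--(1,1)--(.5,1)--cycle;
\draw (.5,.5)--(.5,1);
\draw (0,0)--(.5,.75)--(1,1);
\draw[dashed] (0,0)--(.5,.6667);
\draw[dotted] (.5,0)--(.5,.5);
\draw[dotted] (0,.75)--(.5,.75);
\draw[->] (0,0)--(1.08,0) node[right]{$\mu$};
\draw[->] (0,0)--(0,1.08) node[above]{$\nu$};
\node[below] at (.5,0) {$1/2$}; \node[below] at (1,0) {$1$};
\node[left] at (0,.75) {$3/4$}; \node[left] at (0,1) {$1$};
\node at (.63,.92) {$\cR_1$}; \node at (.6,.7) {$\cR_2$};
\end{tikzpicture}
\caption{The region $\cR_1$ of~\cite{RGTM} and the colored region $\cR_3$. Under our assumptions, no problem with several minimizers converges in the blue part $\nu\ge3\mu/2$. Some do in the orange parts. With Lipschitz gradients, this is possible exactly in the dark orange part $\nu<4\mu/3$.}
\label{fig:region}
\end{figure}

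\begin{remark}
Theorem~\ref{thm:example} realizes all possible limit sets. Indeed, for compact $\Xs$, Lemmas~\ref{lm:noise} and~\ref{lm:approach} below show that each agent approaches $\Xs$ with vanishing increments. Its limit set is therefore a nonempty compact connected subset of $\Xs$. In particular, the agents converge almost surely throughout $\cR_3$ when the minimizer is unique.
\end{remark}

\begin{remark}
The outcome depends on how $f$ is divided among the agents. If every agent is given the weighted sum $f$ of the losses in Theorem~\ref{thm:example}, then the objective is unchanged, but under Assumption~\ref{asm:noise} the limit set becomes all of $K$ by Theorem~\ref{thm:visit}(c). Theorem~\ref{thm:visit} also covers the simulation of~\cite{RGTM} with losses $|x\pm1|$ and $(\mu,\nu)=(0.2,0.3)$. For equal weights, its limit set is $[-1,1]$.
\end{remark}

\begin{remark}
Over $\cR_3$, the largest value of $\rho_1$ is $1/6$, at $(\mu,\nu)=(1/2,2/3)$. The largest value of $\rho_2$ is $1/8$, at $(1/2,5/8)$. For $\nu\le\frac{q+3}{q+2}\mu$, we have $\rho_q=\nu-\mu$, which equals the root-mean-square exponent obtained for strongly convex losses in~\cite[Theorem~1]{RTM}.
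\end{remark}

\begin{remark}
Theorem~\ref{thm:example} needs more than the bounded variance assumed in~\cite{RGTM}. Suppose that all agents receive the same symmetric noise, independent over time, whose norm is $1/\beta(t)$ with probability $\beta^2(t)$ and zero otherwise. By the Borel--Cantelli lemma, the noise causes infinitely many jumps of size one, whatever the losses are.
\end{remark}

\section{The Preliminaries}\label{sec:prelim}
Throughout this section, Assumptions~\ref{asm:noise}(a) and~\ref{asm:graph}--\ref{asm:step} are in force. For $t>s\ge0$, let
\[
\Pi(t:s):=A(t-1)\cdots A(s+1)-\ones\br^T,
\]
where an empty product is $I$. We start with a version of~\cite[Lemma~1]{RTM} with unspecified constants.

\begin{lemma}\label{lm:mix}
The matrices $W(t)$ and $A(t)$ are non-expansive in $\Nr{\cdot}$. There are $C,c>0$ such that, for all $t>s\ge0$ and $U\in\R^{n\times d}$,
\[
\Nr{\Pi(t:s)U}\le C\exp\Big(-c\sum_{k=s+1}^{t-1}\beta(k)\Big)\Nr{U}.
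\]
\end{lemma}

\begin{lemma}\label{lm:noise}
Each of the following holds almost surely.
\begin{enumerate}[(a)]
\item $\Nr{E(t)}=O(\sqrt{\log t})$, and hence $\Nr{U(t)}=O(\ell(t))$.
\item Given $\F_k$-measurable matrices $H_t(k)$, $k<t$, bounded by one deterministic constant,
\[
\Big|\sum_{k=s}^{t-1}\beta(k)\ip{H_t(k)}{E(k)}\Big|=O\big(\ell(t)\sqrt{t-s}\big)\qquad\text{uniformly in }t/2\le s<t.
\]
\item $\delta(t)\le C\eps(t)+O\big(\sqrt{\beta(t)\log t}\big)$. In particular, $\delta(t)\to0$.
\end{enumerate}
\end{lemma}

The next lemma is the source of both lower bounds. If a bounded process has upward drift at most of order $b^2(t)$ and is driven by noise with step-size $b(t)$, then that noise must often be nearly degenerate.

\begin{lemma}\label{lm:occ}
Let $b(t)\asymp t^{-\mu'}$ be deterministic, with $0<\mu'\le1/2$. Let $V(t)\in\R$ and $H(t)\in\R^{n\times d}$ be adapted, and put
\[
\xi(t):=\ip{H(t)}{E(t)},\qquad \Sigma(t):=\Et{\xi^2(t)}.
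\]
Let $\Omega_0$ be the event that $V$ and $H$ are bounded and that, for some $M\ge0$ and all large $t$,
\begin{equation}\label{eq:occ}
V(t+1)\le V(t)+b(t)\xi(t)+Mb^2(t)\big(1+\Nr{E(t)}^2\big).
\end{equation}
Then, almost surely on $\Omega_0$, for every $\theta>0$,
\[
\liminf_{T\to\infty}\frac{\sum_{t\le T}b^2(t)\,\ind{\Sigma(t)<\theta}}{\sum_{t\le T}b^2(t)}>0.
\]
\end{lemma}

The upper bounds rest on a last-exit argument. Let $\C_t\subseteq\R^{n\times d}$ be deterministic nonempty closed convex sets with $A(k)\C_t\subseteq\C_t$ for all $k$. Let $Z_t(k)$ be $X(k)$ minus its $\Nr{\cdot}$-projection onto $\C_t$, and let $u_t(k):=\Nr{Z_t(k)}$. Given $w(t)>0$, we call an integer interval $[s,t)$ an \emph{excursion} if $t/2\le s<t$ and $u_t(k)>w(t)$ for all $k\in[s,t)$.

\begin{lemma}\label{lm:drift}
Let $w(t),\kappa(t)>0$ be deterministic, with $w$ bounded, $\ell=o(w)$, and $\ell^2=o(\kappa w)$. Suppose that almost surely, for all large $t$, every excursion $[s,t)$ satisfies
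\begin{equation}\label{eq:drift}
\sum_{k=s}^{t-1}\alpha(k)\frac{\ip{Z_t(k)}{G(k)}}{u_t(k)}\ge(t-s)\kappa(t)-w(t).
\end{equation}
Then almost surely, for all large $t$,
\[
u_t(t)\le\max\big\{4w(t),\ u_t(\lceil t/2\rceil)+2w(t)-t\kappa(t)/5\big\}.
\]
In particular, if $u_t(\lceil t/2\rceil)$ is bounded and $t\kappa(t)\to\infty$, then $u_t(t)\le4w(t)$ for all large $t$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:visit}}\label{sec:pf1}
We first show that the average state approaches $\Xs$. We then show that its squared distance to any given minimizer, after a small correction, fits Lemma~\ref{lm:occ}. The argument $t$ is omitted when it is clear.

\subsection{Average State Distance to the Optimal Set}
Let $\xs\in\Xs$. Convexity and the Lipschitz bound give $\langle\bg_i,\mx-\xs\rangle\ge f_i(\mx)-f_i(\xs)-2L\|D_i\|$. Averaging over $i$, as in~\cite{RGTM}, we get
\begin{equation}\label{eq:basic}
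\langle\bar\bg,\mx-\xs\rangle\ge f(\mx)-f(\xs)-2L\delta.
\end{equation}

\begin{lemma}\label{lm:approach}
If Assumptions~\ref{asm:noise}(a) and~\ref{asm:graph}--\ref{asm:step} hold and $\Xs$ is compact, then $\dist(\bx_i(t),\Xs)\to0$ almost surely for all $i$. In particular, $X(t)$ is almost surely bounded.
\end{lemma}
{\it Proof}:
Take $\C_t=\{X:\br^TX\in\Xs\}$. Then $Z_t(k)=\ones(\mx(k)-\xs)$, where $\xs$ is the projection of $\mx(k)$ onto $\Xs$, and $u_t(k)=u(k):=\dist(\mx(k),\Xs)$. Fix a constant $w>0$. By compactness and convexity, there is $c>0$ such that $f(\bx)-\min f\ge c\dist(\bx,\Xs)$ whenever $\dist(\bx,\Xs)\ge w$. Hence, for large $t$, inequality~\eqref{eq:basic} gives
\[
\ip{Z_t(k)}{G(k)}/u(k)\ge c-2L\delta(k)/w\ge c/2
\]
on every excursion. By~\eqref{eq:steps}, Lemma~\ref{lm:drift} applies with $\kappa=c\alpha/2$ and yields $u(t)\le\max\{4w,u(\lceil t/2\rceil)-1\}$ for large $t$. Iterating, we obtain $\limsup_tu(t)\le4w$. Finally, let $w\to0$ along a sequence and use $\delta(t)\to0$. \eop

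\subsection{A One-Step Inequality}
\begin{lemma}\label{lm:step}
Let Assumptions~\ref{asm:noise}--\ref{asm:step} hold, let the losses be of order $q$, and fix $\xs\in\Xs$. There are adapted processes $V$ and $H$ such that, almost surely,
\begin{gather}
V=\|\mx-\xs\|^2+O(\delta^2),\qquad H=2\cdot\ones(\mx-\xs)+O(\delta),\label{eq:VH}\\
V(t+1)\le V(t)+\beta(t)\ip{H(t)}{E(t)}+O\big(\beta^2(t)(t^a+\Nr{E(t)}^2)\big),\label{eq:step}
\end{gather}
with $a=\max\{a_q,0\}$. If $\xs$ is interior to $\Xs$, or if the losses have a common minimizer, this holds with $a=0$. In all cases, the conditional variance $\Sigma(t)$ of $\ip{H(t)}{E(t)}$ satisfies
\begin{equation}\label{eq:var}
\sqrt{\Sigma(t)}\ge2\sigma\|\mx(t)-\xs\|-O(\delta(t)).
\end{equation}
\end{lemma}
{\it Proof}:
Inequality~\eqref{eq:var} follows from~\eqref{eq:VH}, Assumption~\ref{asm:noise}, and Minkowski's inequality. For the other claims, note that $\Nr{U}^2=O(\beta^2(1+\Nr{E}^2))$ and
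\begin{equation}\label{eq:mean}
\|\mx(t+1)-\xs\|^2\le\|\mx-\xs\|^2+2\beta\langle\mx-\xs,\bar\be\rangle-2\alpha\langle\bar\bg,\mx-\xs\rangle+\Nr{U}^2 .
\end{equation}
Choose $\bp_i\in\partial f_i(\xs)$ with $\sum_ir_i\bp_i=0$. For $\bx\in\Xs$, the weighted sum of the inequalities $f_i(\bx)\ge f_i(\xs)+\langle\bp_i,\bx-\xs\rangle$ is an equality, so each of them is an equality. Hence $\bp_i\in\partial f_i(\bx)$ for all $\bx\in\Xs$. We also have
\begin{equation}\label{eq:dual}
\langle\bar\bg,\mx-\xs\rangle=\sum_ir_i\langle\bg_i-\bp_i,\ \bx_i-(\xs+D_i)\rangle .
\end{equation}

\emph{Interior point.} For large $t$, all the points $\xs+D_i$ lie in $\Xs$. Then~\eqref{eq:dual} is non-negative by monotonicity of $\partial f_i$. Thus~\eqref{eq:mean} proves the claim with $V=\|\mx-\xs\|^2$, $H=2\cdot\ones(\mx-\xs)$, and $a=0$.

\emph{Order $2$.} If the gradients are $L'$-Lipschitz, co-coercivity gives $\langle\bg_i-\bp_i,\bx_i-\xs\rangle\ge\|\bg_i-\bp_i\|^2/L'$. Hence~\eqref{eq:dual} is at least $-L'\delta^2/4$. By Lemma~\ref{lm:noise}(c), \eqref{eq:steps}, and~\eqref{eq:ratio},
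\[
\alpha\delta^2=O(\alpha\eps^2+\alpha\beta\log t)=O(t^a\beta^2),
\]
so the same $V$ and $H$ work.

\emph{Common minimizer.} In this case every point of $\Xs$ minimizes every $f_i$. Let $Z=X-\ones\xs$, so that $\ip{Z}{G}\ge0$. Take $V=\Nr{Z}^2=\|\mx-\xs\|^2+\delta^2$ and $H=2AZ=2\cdot\ones(\mx-\xs)+2AD$. Since $Z(t+1)=AZ+U$ and $\Nr{AZ-Z}\le2\beta\delta$, we get
\[
V(t+1)\le V+\beta\ip{H}{E}+4L\alpha\beta\delta+\Nr{U}^2,
\]
which gives~\eqref{eq:step} with $a=0$.

\emph{Order $1$.} On the critical line, Lemma~\ref{lm:noise}(c) loses a logarithmic factor. We avoid the loss by adding a corrector, in the manner of perturbed Lyapunov functions~\cite{KY}. Define
\[
Q_t(Y,Y'):=\sum_{k\ge t}\beta(k)\ip{\Pi(k:t-1)Y}{\Pi(k:t-1)Y'} .
\]
By Lemma~\ref{lm:mix} and comparison with $\int_0^\infty e^{-2c\tau}d\tau$, these bilinear forms are bounded uniformly in $t$. Since $\Pi(k:t)A(t)=\Pi(k:t-1)$ for $k>t$, we have $Q_{t+1}(AD,AD)=Q_t(D,D)-\beta\delta^2$. Moreover, $D(t+1)=AD+U-\ones\br^TU$ and $\Pi(k:t)\ones=0$. Therefore,
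\[
Q_{t+1}(D(t+1),D(t+1))\le Q_t(D,D)-\beta\delta^2+2\beta Q_{t+1}(AD,E)+C\big(\alpha\delta+\Nr{U}^2\big).
\]
Let $V=\|\mx-\xs\|^2+Q_t(D,D)$, and define $H$ by
\[
\ip{H}{Y}=2\langle\mx-\xs,\br^TY\rangle+2Q_{t+1}(AD,Y)\qquad\text{for all }Y.
\]
Then~\eqref{eq:VH} holds. Adding~\eqref{eq:mean} to the bound on $Q_{t+1}$ and using~\eqref{eq:basic}, we obtain~\eqref{eq:step}, because
\[
(C+4L)\alpha\delta-\beta\delta^2\le(C+4L)^2\alpha\eps/4=O(t^a\beta^2).
\]
This completes the proof of the lemma. \eop

\subsection{Visits to Every Minimizer}
Choose a countable dense subset of $\Xs$. In case (b), choose it in the interior, which is dense by convexity. For each $\xs$ in this subset, Lemma~\ref{lm:step} holds with $a=0$, and $V$ and $H$ are bounded by Lemma~\ref{lm:approach}. Thus, almost surely, the conclusion of Lemma~\ref{lm:occ} holds with $b=\beta$ for all these points at once.

An open set $\mathcal U$ that meets $\Xs$ contains a ball of some radius $2\varrho>0$ around one of these points $\xs$. For large $t$, inequality~\eqref{eq:var} shows that $\Sigma(t)<\sigma^2\varrho^2$ implies $\|\mx(t)-\xs\|<\varrho$, and hence $\bx_i(t)\in\mathcal U$ for all $i$. This proves~\eqref{eq:density}. Since $\sum_t\beta^2(t)=\infty$, every minimizer is a limit point. By Lemma~\ref{lm:approach}, there are no others.

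Finally, suppose that two minimizers are at distance $4\varrho>0$ and that $\bx_i(t)\to\tilde\bx$ in probability for some random vector $\tilde\bx$. Let $F_T$ be the $\beta^2$-weighted fraction of times $t\le T$ with $\|\bx_i(t)-\tilde\bx\|>\varrho$. Then $\mathbb E[F_T]\to0$. However, one of the two minimizers is at distance at least $2\varrho$ from $\tilde\bx$. Applying~\eqref{eq:density} to the open ball of radius $\varrho$ around it gives $\liminf_TF_T>0$ almost surely. This contradicts Fatou's lemma and completes the proof of Theorem~\ref{thm:visit}.

\section{Proof of Theorem~\ref{thm:example}}\label{sec:pf2}
We place $K$ in a hyperplane and use opposing linear terms to push the agents off it. At distance about $2^{-j}$ from the hyperplane, the losses pull the agents toward a chosen point $\bz_j\in\Gamma$.

\subsection{Construction of the Losses}
The dynamics and the assumptions are invariant under rigid motions. We may therefore write $\bx=(\bv,y)\in\R^{d-1}\times\R$ and assume that $K$ lies in $\{y=0\}$, which we identify with $\R^{d-1}$.

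Choose a sequence $\bz_j\in\Gamma$ with limit set $\Gamma$ and $\|\bz_{j+1}-\bz_j\|\to0$. To obtain one, fix a base point in $\Gamma$. For each $l\ge1$, compactness and connectedness give a finite chain in $\Gamma$, with steps at most $1/l$, that leaves the base point, passes through a $1/l$-net of $\Gamma$, and returns. Concatenate these chains. If $\Gamma$ is a point, the sequence is constant.

Let $\chi:\R\to\R$ be the continuous function with
\[
\chi(\tau)=0\quad\text{for }\tau\le0,\qquad \chi'(\tau)=\min\{\tau,1\}^{q-1}\quad\text{for }\tau>0 .
\]
It is the hinge function for $q=1$ and a one-sided Huber function for $q=2$. In both cases it is convex, non-decreasing, and $1$-Lipschitz. Put $\psi_j(\bv):=2^{-j}\chi(2^j\|\bv-\bz_j\|)$, so that
\begin{equation}\label{eq:psi}
\max\{0,\|\bv-\bz_j\|-2^{-j}\}\le\psi_j(\bv)\le\|\bv-\bz_j\|.
\end{equation}
With $R:=1+\diam K$, define
\begin{equation}\label{eq:h}
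h(\bv,y):=\chi(\dist(\bv,K))+\chi(|y|)+\sum_{j\ge1}\sum_{\pm}\frac1{j^2}\,\chi\big(\pm y+2^{-j}(\psi_j(\bv)-R)\big),
\end{equation}
and
\[
f_1(\bv,y):=h(\bv,y)+6y,\qquad f_i(\bv,y):=h(\bv,y)-\frac{6r_1}{1-r_1}\,y\quad\text{for }i\ge2.
\]
The function $h$ is convex, Lipschitz, and non-negative, and it vanishes exactly on $K$. Since $f=h$, we have $\Xs=K$.

For $q=2$, the composition of $\chi$ with the distance to a closed convex set is the Moreau envelope of that distance, so it has a $1$-Lipschitz gradient. This covers the first two terms of~\eqref{eq:h} and, after scaling, the functions $2^{-j}\psi_j$. The arguments of $\chi$ in the series thus have uniformly bounded and uniformly Lipschitz gradients. Since $\chi'$ is bounded and Lipschitz, the losses are of order $2$.

Finally, $h$ is Lipschitz in $y$ with constant $1+\pi^2/3<5$. Hence
\begin{equation}\label{eq:push}
\text{the last coordinate of every subgradient of }f_1\text{ is at least }1.
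\end{equation}

From now on $\nu<\nu_q$, so $a_q>0$, and all statements hold almost surely for large $t$. By~\eqref{eq:ratio} and~\eqref{eq:steps},
\begin{equation}\label{eq:wedge}
\ell^2=o(\alpha\eps^q),\qquad \beta\log t=o(\eps^2),\qquad \ell=o(\eps),\qquad t\alpha\eps^q/\log^2t\to\infty.
\end{equation}
By Lemma~\ref{lm:approach}, $X(t)$ is bounded. By Lemma~\ref{lm:noise}(c) and~\eqref{eq:wedge}, there is $C_0$ such that
\begin{equation}\label{eq:cons}
\max_i\|D_i(t)\|\le C_0\eps(t).
\end{equation}

\subsection{State Distance to the Hyperplane}
Write $\bx_i=(\bv_i,y_i)$, $\bar y=\sum_ir_iy_i$, and $m(t):=\max_i|y_i(t)|$. We show that $m$ is at most of order $\eps$, and that it has this order a positive fraction of the time.

Apply Lemma~\ref{lm:drift} with $\C_t=\{X:\bar y=0\}$ and $w=(2C_0+1)\eps$. Here every row of $Z_t(k)$ is $(0,\bar y(k))$. On an excursion, \eqref{eq:cons} shows that each $y_i(k)$ has the sign of $\bar y(k)$ and satisfies $|y_i(k)|\ge\eps(t)$. The function $h(\bv,\cdot)$ is the sum of $\chi(|\cdot|)$ and an even convex function, and the linear terms of the losses cancel in $\bar\bg$. Therefore,
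\[
\ip{Z_t(k)}{G(k)}/u_t(k)\ge\eps^{q-1}(t),
\]
and~\eqref{eq:drift} holds with $\kappa=\alpha\eps^{q-1}$. The other conditions of the lemma follow from~\eqref{eq:wedge}. We conclude that $|\bar y(t)|\le4w(t)$, so that
\begin{equation}\label{eq:m}
m(t)\le C_1\eps(t)
\end{equation}
for some $C_1$.

For $t/2\le s<t$, let $N(s,t)$ be the number of $k\in[s,t)$ with $m(k)\ge\eps(t)/4$. Let $e_{1,d}$ be the last coordinate of $\be_1$. By~\eqref{eq:dyn} and~\eqref{eq:push},
\[
y_1(k+1)-y_1(k)\le2\beta(k)m(k)-\alpha(k)+\beta(k)e_{1,d}(k).
\]
The quantity $2\beta(k)m(k)-\alpha(k)$ is at most $4C_1\alpha(t)$ at the times counted by $N(s,t)$, and at most $-\alpha(t)/2$ at the other times. Summing over $k$, and using~\eqref{eq:m} and Lemma~\ref{lm:noise}(b), we get
\[
\big(4C_1+\tfrac12\big)N(s,t)\alpha(t)\ge\tfrac12(t-s)\alpha(t)-O(\eps(t))-O\big(\ell(t)\sqrt{t-s}\big).
\]
Since $\ell^2=o(\alpha\eps)$, the last term is $o\big(\eps(t)+(t-s)\alpha(t)\big)$. Thus there is $c_1>0$ such that, uniformly in $s$,
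\begin{equation}\label{eq:count}
N(s,t)\alpha(t)\ge c_1(t-s)\alpha(t)-O(\eps(t)).
\end{equation}

\subsection{The Restoring Force along the Optimal Set}
Let $J=J(t)$ be the smallest positive integer with $2^{-J}R\le\eps(t)/8$. Then $2^{-J}\asymp\eps(t)$ and $J\asymp\log t$. Write $\eps=\eps(t)$. We claim that, for all $\bv$ and all $|y|\le2C_1\eps$,
\begin{equation}\label{eq:force}
h(\bv,y)-h(\bz_J,y)\ge\frac{\eps^q}{\log^2t}\Big(c_2\,\psi_J(\bv)\,\ind{|y|\ge\eps/4}-\theta(t)\Big),
\end{equation}
where $\theta(t)\ge0$ is deterministic, tends to zero, and is identically zero if $\Gamma$ is a point.

The first two terms of~\eqref{eq:h} contribute a non-negative amount to the left side. With $\tau=\pm y-2^{-j}R$, the term $(j,\pm)$ of the series contributes $j^{-2}$ times
\[
\big[\chi(\tau+2^{-j}\psi_j(\bv))-\chi(\tau)\big]-\big[\chi(\tau+2^{-j}\psi_j(\bz_J))-\chi(\tau)\big].
\]
The first bracket is always non-negative. If $j=J$ and $\pm y\ge\eps/4$, then $\tau\ge\eps/8$, and this bracket is at least $(\eps/8)^{q-1}2^{-J}\psi_J(\bv)$. This gives the positive term of~\eqref{eq:force}.

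For the second bracket, \eqref{eq:psi} gives $\tau\le\tau+2^{-j}\psi_j(\bz_J)\le|y|-2^{-j}$. The bracket therefore vanishes unless $2^{-j}<2C_1\eps$, which forces $j\ge J-j_0$ for a constant integer $j_0\ge0$. For such $j$, it is at most
\[
(2C_1\eps)^{q-1}2^{-j}\|\bz_J-\bz_j\|\le(2C_1\eps)^{q-1}2^{-j}|j-J|\sup_{l\ge J-j_0}\|\bz_{l+1}-\bz_l\|.
\]
Since $\sum_{j\ge J-j_0}j^{-2}2^{-j}|j-J|\le CJ^{-2}2^{-J}$, the claim holds with $\theta(t)$ equal to a constant multiple of this supremum.

\subsection{Almost Sure Tracking of the Target}
We apply Lemma~\ref{lm:drift} once more, with
\[
\C_t=\{X:\bv_1=\dots=\bv_n=\bz_{J(t)}\}.
\]
The rows of $Z_t(k)$ are $(\bv_i(k)-\bz_J,0)$. If $\Gamma$ is a point, let $w(t)=t^{-\rho_q}\log^4t$. Otherwise, let $w$ be any positive constant. In both cases $w$ is bounded, $\eps=o(w)$, and $\theta=o(w)$.

On an excursion, \eqref{eq:cons} and~\eqref{eq:psi} give $\psi_J(\bv_i(k))\ge u_t(k)-O(\eps(t))\ge u_t(k)/2$ for every $i$. By~\eqref{eq:m}, we have $|y_i(k)|\le2C_1\eps(t)$. The subgradient inequality and~\eqref{eq:force} now yield
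\begin{align*}
\frac{\ip{Z_t(k)}{G(k)}}{u_t(k)}
&\ge\frac1{u_t(k)}\sum_ir_i\big(h(\bv_i(k),y_i(k))-h(\bz_J,y_i(k))\big)\\
&\ge\frac{\eps^q(t)}{\log^2t}\Big(\frac{c_2r_{\min}}2\,\ind{m(k)\ge\eps(t)/4}-\frac{\theta(t)}{w(t)}\Big).
\end{align*}
Multiply by $\alpha(k)\in[\alpha(t),2\alpha(t)]$, sum over the excursion, and use~\eqref{eq:count}. The result is at least $(t-s)\kappa(t)-O(\eps^{q+1}(t))$, where
\[
\kappa(t):=\frac{c_1c_2r_{\min}}4\cdot\frac{\alpha(t)\eps^q(t)}{\log^2t}.
\]
Thus~\eqref{eq:drift} holds. By~\eqref{eq:ratio}, we have $\kappa w/\ell^2\asymp t^{a_q}w/\log^3t$, which tends to infinity because $a_q\ge\rho_q>0$. Also, $\ell=o(w)$ and $t\kappa(t)\to\infty$ by~\eqref{eq:wedge}. Lemma~\ref{lm:drift} and~\eqref{eq:m} therefore give
\[
\max_i\|\bx_i(t)-(\bz_{J(t)},0)\|\le4r_{\min}^{-1/2}w(t)+C_1\eps(t).
\]
If $\Gamma$ is a point, this is the claimed rate. Otherwise, letting $w\to0$ along a sequence shows that $\bx_i(t)-(\bz_{J(t)},0)\to0$. Since $\eps(t+1)/\eps(t)\to1$, the index $J(t)$ increases through all large integers. Hence the limit set of $\bx_i(t)$ is that of $\{\bz_j\}$, namely $\Gamma$. This completes the proof of Theorem~\ref{thm:example}.

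\section{Proof of Theorem~\ref{thm:rate}}\label{sec:pf3}
The two terms of $\rho_q$ come from two obstructions. The noise spreads the average state along $\Xs$, and the conflict between the losses keeps the agents apart.

\subsection{Spread along the Optimal Set}
Let $a=\max\{a_q,0\}$ or, if the losses have a common minimizer, let $a=0$. We show that, almost surely, there is no $\tilde\bx\in\R^d$ with
\begin{equation}\label{eq:fast}
\max_i\|\bx_i(t)-\tilde\bx\|=o(t^{-a}).
\end{equation}
Any $\tilde\bx$ differs from one of two fixed minimizers. So it suffices to fix $\xs\in\Xs$ and show that the event that~\eqref{eq:fast} holds for some $\tilde\bx\ne\xs$ has probability zero.

Take $V$ and $H$ from Lemma~\ref{lm:step}. On this event, $H$ is bounded, $V(t)=\|\tilde\bx-\xs\|^2+O(t^{-a})$, and $\liminf_t\Sigma(t)>0$ by~\eqref{eq:var}. The limit of $V$ is not adapted, so we center $V$ at its running mean. Put $\widetilde V(1)=0$ and, for $t\ge2$,
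\[
\widetilde V(t):=t^a\Big(V(t)-\frac1{t-1}\sum_{s<t}V(s)\Big).
\]
This process is adapted, and it is bounded on the event because $a<1$. A direct computation gives
\[
\widetilde V(t+1)=\Big(1+\frac1t\Big)^a\Big(1-\frac1t\Big)\widetilde V(t)+(t+1)^a\big(V(t+1)-V(t)\big).
\]
Let $b(t)=(t+1)^a\beta(t)\asymp t^{-(\mu-a)}$, and note that $0<\mu-a\le1/2$. The first term on the right is $\widetilde V(t)+O(1/t)$, and $1/t=O(b^2(t))$. By~\eqref{eq:step}, the process $\widetilde V$ thus satisfies~\eqref{eq:occ} on the event. Lemma~\ref{lm:occ} gives $\liminf_t\Sigma(t)=0$ almost surely there, so the event has probability zero.

This proves the theorem if the losses have a common minimizer, or if $\max\{a_q,0\}\le\nu-\mu$.

\subsection{Disagreement between the Agents}
In the remaining case, $\rho_q=\nu-\mu$ and the losses have no common minimizer. Consider a path on which Lemma~\ref{lm:noise}(b) holds for every coordinate of the noise, and suppose that $\max_i\|\bx_i(t)-\tilde\bx\|=o(\eps(t))$. Then the mixing term $\beta(W-I)X=\beta(W-I)D$ is $o(\alpha)$. Summing~\eqref{eq:dyn} over $t/2\le k<t$ gives, for every $i$,
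\[
\sum_{t/2\le k<t}\alpha(k)\bg_i(k)=o(1)+o(t\alpha(t))+O\big(\ell(t)\sqrt t\big)=o(t\alpha(t)),
\]
where the last step uses~\eqref{eq:steps}. Hence the $\alpha$-weighted averages of $\bg_i(k)$ over these windows tend to zero. For any $\bx\in\R^d$, we have
\[
f_i(\bx)\ge f_i(\bx_i(k))+\langle\bg_i(k),\bx-\bx_i(k)\rangle=f_i(\tilde\bx)+\langle\bg_i(k),\bx-\tilde\bx\rangle+o(1).
\]
Averaging and letting $t\to\infty$ yields $f_i(\bx)\ge f_i(\tilde\bx)$. So $\tilde\bx$ minimizes every $f_i$, a contradiction. This completes the proof of Theorem~\ref{thm:rate}.

\section{Conclusion}\label{sec:concl}
For convex Lipschitz losses and non-degenerate sub-Gaussian noise, we have determined how far the almost sure convergence proved in~\cite{RGTM} can be carried into $\cR_3$. It always holds when the minimizer is unique. For a compact optimal set with several points, it holds for some choice of losses exactly when the set has empty interior and $\nu<3\mu/2$, or $\nu<4\mu/3$ if the gradients are Lipschitz.

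Our upper and lower bounds on the best rate differ by a factor of $\log^4t$, and we do not know the exact order. We have also not treated general step-size sequences, or quantizers whose noise vanishes on a grid, for which Assumption~\ref{asm:noise}(b) fails.

\appendix
\section*{Appendix: Proof of Preliminaries}

{\it Proof of Lemma~\ref{lm:mix}}:
Non-expansiveness follows from Jensen's inequality and $\br^TW(k)=\br^T$. Let $\br^TU=0$. We have
\[
\ip{U}{(I-W(k))U}=\frac12\sum_{i,j}r_iW_{ij}(k)\|U_i-U_j\|^2 .
\]
By Assumption~\ref{asm:graph}, the sum of this expression over any $B$ consecutive times is at least $c\Nr{U}^2$, where $c$ depends only on $n$, $\br$, and $\eta$. Moreover,
\[
A(t+B)\cdots A(t+1)=I-\beta(t)\sum_{k=t+1}^{t+B}(I-W(k))+o(\beta(t)).
\]
For large $t$, this product therefore multiplies $\Nr{U}^2$ by at most $1-c\beta(t)$. It also preserves the condition $\br^TU=0$. Now write $\Pi(t:s)=A(t-1)\cdots A(s+1)(I-\ones\br^T)$ and split the product into blocks of length $B$. The finitely many early factors and one incomplete block are non-expansive, so they affect only the constant $C$. \eop

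{\it Proof of Lemma~\ref{lm:noise}}:
Part (a) follows from $\Pr[\Nr{E(t)}^2>2\gamma\log t]\le2t^{-2}$ and the Borel--Cantelli lemma.

A centered random variable $\xi$ with $\mathbb E\,e^{\xi^2/\varsigma^2}\le2$ satisfies $\mathbb E\,e^{\lambda\xi}\le e^{C\lambda^2\varsigma^2}$ for all real $\lambda$, where $C$ is absolute~\cite[Proposition~2.5.2]{Ver}. We apply this conditionally and use the Chernoff bound. For adapted matrices with $\Nr{H(k)}\le h_k$, where the $h_k$ are deterministic, we get
\begin{equation}\label{eq:azuma}
\Pr\Big[\Big|\sum_k\ip{H(k)}{E(k)}\Big|>x\Big]\le2\exp\Big(-\frac{cx^2}{\sum_kh_k^2}\Big).
\end{equation}
In part (b), we have $\sum_kh_k^2\le C\beta^2(t)(t-s)$. Taking $x$ to be a large multiple of $\ell(t)\sqrt{t-s}$ makes the right side at most $2t^{-3}$. A union bound over $s$ and the Borel--Cantelli lemma prove (b).

For part (c), we write
\[
D(t)=\Pi(t:0)X(1)-\sum_{s<t}\alpha(s)\Pi(t:s)G(s)+\sum_{s<t}\beta(s)\Pi(t:s)E(s).
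\]
For any $p\ge0$ and $c>0$,
\begin{equation}\label{eq:sum}
\sum_{s=1}^{t-1}s^{-p}\exp\Big(-c\sum_{k=s+1}^{t-1}\beta(k)\Big)\le C\,\frac{t^{-p}}{\beta(t)}.
\end{equation}
Indeed, the terms with $s<t/2$ decay faster than any power of $t$, and the others are bounded by a geometric series with ratio $e^{-c\beta(t)}$. By Lemma~\ref{lm:mix} and~\eqref{eq:sum}, the first two terms of $D(t)$ have norm at most $C\eps(t)$. Each entry of the third term is a sum as in~\eqref{eq:azuma}, with $\sum_sh_s^2\le C\beta(t)$ by~\eqref{eq:sum}. Hence it is $O(\sqrt{\beta(t)\log t})$ almost surely. \eop

{\it Proof of Lemma~\ref{lm:occ}}:
Let $S_T=\sum_{t\le T}b^2(t)$, so that $S_T\to\infty$. We use the following form of the martingale strong law. If $\zeta(t)$ is $\F_{t+1}$-measurable and $\Et{\zeta(t)}=0$, then
\begin{equation}\label{eq:slln}
\sum_{t\le T}b(t)\zeta(t)=o(S_T)\qquad\text{almost surely on }\Big\{\sup_t\Et{\zeta^2(t)}<\infty\Big\}.
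\end{equation}
To see this, fix an integer $N$ and replace $\zeta(t)$ by zero whenever its conditional variance exceeds $N$. Since $\sum_tb^2(t)/S_t^2<\infty$, the martingale $\sum_tb(t)\zeta(t)/S_t$ is then bounded in $L_2$, and Kronecker's lemma applies. A union over $N$ gives~\eqref{eq:slln}.

Put $\omega(t)=1+\Nr{E(t)}^2$. For an integer $\lambda\ge1$, let $Y(t)=e^{-\lambda V(t)}$. On $\Omega_0$, this process is bounded above and bounded away from zero. Almost surely on $\Omega_0$, relation~\eqref{eq:slln} holds for all $\lambda$ and for the three choices
\[
\zeta=Y\xi,\qquad \zeta=bY(\xi^2-\Sigma),\qquad \zeta=bY\big(\omega-\Et{\omega}\big).
\]
Fix such a path on which Lemma~\ref{lm:noise}(a) also holds. Then $x:=b\xi+Mb^2\omega$ tends to zero, and $x^2=b^2\xi^2+o(b^2)$. Since $e^{-\tau}\ge1-\tau+\tau^2/3$ for $|\tau|\le1$, inequality~\eqref{eq:occ} gives
\[
Y(t+1)-Y(t)\ge Y\big(e^{-\lambda x}-1\big)\ge-\lambda bY\xi+\lambda b^2Y\Big(\frac\lambda3\xi^2-M\omega\Big)-o(b^2).
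\]
We sum over $t$ and use~\eqref{eq:slln}, the bound $\Et{\omega}\le1+\gamma$, and the boundedness of $Y$. This yields
\[
\sum_{t\le T}b^2(t)Y(t)\Big(\frac\lambda3\Sigma(t)-M(1+\gamma)\Big)\le o(S_T).
\]
Given $\theta>0$, choose $\lambda$ with $\lambda\theta/3\ge M(1+\gamma)+1$. The factor in parentheses is at least $1$ when $\Sigma(t)\ge\theta$, and it is always at least $-M(1+\gamma)$. If $F_T$ denotes the fraction in the statement, then
\[
(1-F_T)\inf_tY(t)\le F_T\,M(1+\gamma)\sup_tY(t)+o(1).
\]
Hence $\liminf_TF_T>0$. \eop

{\it Proof of Lemma~\ref{lm:drift}}:
We drop the subscript $t$ and evaluate $w$, $\kappa$, and $\ell$ at $t$. Since $A(k)$ maps the projection of $X(k)$ into $\C_t$,
\begin{equation}\label{eq:inv}
u(k+1)\le\Nr{A(k)Z(k)+U(k)}\le u(k)+\Nr{U(k)}.
\end{equation}
Let $k$ belong to an excursion $[s,t)$. We square the first inequality of~\eqref{eq:inv} and use $2u(k)u(k+1)\le u^2(k)+u^2(k+1)$ to get
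\[
u(k+1)\le u(k)+\frac{\ip{A(k)Z(k)}{U(k)}}{u(k)}+\frac{\Nr{U(k)}^2}{2u(k)}.
\]
We have $\Nr{A(k)Z(k)-Z(k)}\le2\beta(k)u(k)$, $\alpha(k)\beta(k)=O(\ell^2/w)$, and $\Nr{U(k)}=O(\ell)$. Hence
\[
u(k+1)\le u(k)-\alpha(k)\frac{\ip{Z(k)}{G(k)}}{u(k)}+\beta(k)\ip{H_t(k)}{E(k)}+O(\ell^2/w),
\]
where $H_t(k):=A(k)Z(k)/u(k)$, with $H_t(k):=0$ if $u(k)=0$. These matrices are $\F_k$-measurable and have norm at most $1$. Summing over the excursion, and using~\eqref{eq:drift} and Lemma~\ref{lm:noise}(b), we find
\[
u(t)\le u(s)+w-(t-s)\kappa+O\big(\ell\sqrt{t-s}\big)+O\big((t-s)\ell^2/w\big).
\]
Since $\ell^2=o(\kappa w)$, both error terms are $o(w+(t-s)\kappa)$, uniformly in $s$. Thus, for large $t$,
\begin{equation}\label{eq:exc}
u(t)\le u(s)+2w-(t-s)\kappa/2.
\end{equation}
This also holds trivially for $s=t$.

Now let $s$ be the smallest integer in $[\lceil t/2\rceil,t]$ such that $u(k)>w$ for all $k\in[s,t)$. If $s>\lceil t/2\rceil$, then $u(s-1)\le w$. By~\eqref{eq:inv} and $\ell=o(w)$, we get $u(s)\le2w$, and~\eqref{eq:exc} gives $u(t)\le4w$. If $s=\lceil t/2\rceil$, then $(t-s)/2\ge t/5$ for large $t$, and~\eqref{eq:exc} gives the second term of the maximum. \eop

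\end{document}
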